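# The Minimax Regret and the Pareto Regret Frontier of Cooperative Bandits with Asynchronous Agents and Constrained Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ agents that solve one $K$-armed stochastic bandit together. Each agent acts at its own rate and may pull any arm, but it sees rewards only on a local set of arms. Yang et al. introduced this model and bounded the regret of their algorithm `AAE-LCB` through the rate at which the optimal arm can be observed. We determine the best possible worst-case guarantees of this kind, up to universal constants, for every collection of local sets and rates. The minimax regret has order $\Theta\sqrt{\gamma T}$, where $\Theta$ is the total action rate and $\gamma$ is the value of an explicit linear program. More generally, we characterize which worst-case regrets, one for each possible optimal arm, can be guaranteed together. Both results hold at finite horizons, up to an additive term independent of $T$, and allow communication delays. Our algorithm, `AAE-TRACE`, also has logarithmic gap-dependent regret.

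## 1 Introduction

Multi-armed bandits are a basic model of learning by trial. In a large system the trials are spread over many agents, which differ in speed and in what they can measure. Yang et al. [1] captured both differences in the feedback-constrained cooperative model `FC-CMA2B`. There an agent chooses between a local arm, whose reward informs everyone, and an external arm, which may pay more but reveals nothing.

Let $\Theta_i$ be the total rate of the agents that observe arm $i$, let $\Delta_i$ be the gap of that arm, and let $i^*$ be the optimal arm. The main theorem of [1] bounds the regret of `AAE-LCB` by an expression whose leading term has order

$$\sum_{i:\Delta_i>0}\Big(1+\frac{K\Theta_i}{\Theta_{i^*}}\Big)\frac{\log T}{\Delta_i}.\tag{1}$$

A slow suboptimal arm does no harm in (1). The bound does not tell us, however, how the overlap between local sets affects the regret, or how small the regret can be for each possible $i^*$.

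### 1.1 Contributions

First, we characterize the *Pareto regret frontier*. Suppose we ask for regret at most $\Theta b_i\sqrt T$ whenever arm $i$ is optimal. Up to a universal constant, this is possible exactly when an explicit system of inequalities has a solution, which we call a *plan* (Theorems 1 and 2, Corollary 1).

Second, we obtain the minimax regret of every system from a linear program (Corollary 2). For example, take $K$ unit-rate agents that each observe a different single arm. The worst-case guarantee that follows from (1) has order $K^{3/2}\sqrt{T\log T}$, while the optimal order is $K\sqrt{T\log K}$.

Third, the same algorithm has a gap-dependent guarantee (Corollary 3). In this example, with all gaps equal to $\Delta$, it lowers the coefficient of $\log T$ from $K^2/\Delta$ to $K\log K/\Delta$.

The main difficulty is contention. Many slightly suboptimal arms can occupy the agents that should be testing the optimal arm, while none of them is sampled enough to be trusted. Our algorithm uses such congestion as evidence. It traces the blocking backwards in time and certifies a *mixture* of the arms it finds.

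### 1.2 Related Work

The closest work besides [1] is by Lattimore [2], who found the Pareto regret frontier of the single-agent bandit up to constants. Condition (P5) below is his, and our lower bound starts from his hard instances. The other conditions express the feedback constraints. The single-agent minimax rate is due to Audibert and Bubeck [3].

Heterogeneous arm sets also appear in [4, 5, 6]. There an agent can pull only its own arms, whereas our agents can pull every arm and are charged against the global optimum. Avner et al. [7] separate the observed arm from the played arm, but any arm may be observed. We know of no earlier gap-free characterization for `FC-CMA2B`.

Several of our tools are borrowed. Arm elimination comes from [8], phase-dependent confidence levels from [9], and the use of lower confidence bounds for external pulls from [1]. Scheduling by congestion, dilation and random delays comes from packet routing [10]. An integral flow is used for initial sampling in [5]. The count in Lemma 3 is in the spirit of witness trees [11] and of the cluster-expansion criterion of [12].

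## 2 Model and Preliminaries

### 2.1 System Model

There are $K\ge2$ arms. Every pull of arm $i$ yields an independent reward from a fixed distribution on $[0,1]$ with mean $\mu_i$. Agent $j$ pulls one arm in each of the rounds $\omega_j,2\omega_j,\dots$, where $\omega_j$ is a positive integer, and its rate is $\theta_j=1/\omega_j$. It observes the reward only if the arm belongs to its local set $\mathcal K_j$.

Observations are broadcast, and one made in round $t$ is available to all agents from round $t+D+1$. Put

$$\mathcal A_i=\{j:i\in\mathcal K_j\},\qquad \Theta_i=\sum_{j\in\mathcal A_i}\theta_j,\qquad\Theta=\sum_j\theta_j,\qquad W=D+\max_j\omega_j .$$

We assume that every $\mathcal A_i$ is nonempty. The agents know $T$, $D$, the rates and the local sets, and they share a random seed.

### 2.2 Performance Metrics

Fix an optimal arm $i^*$. Write $\mu^*=\mu_{i^*}$, $\Delta_i=\mu^*-\mu_i$ and $\Delta=\min_{i\ne i^*}\Delta_i$. The regret $R_T$ is the sum of the gaps of all pulls up to round $T$.

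A vector $b\in(0,\infty)^K$ is *achievable* if some algorithm satisfies $\mathbb E[R_T]\le\Theta b_i\sqrt T$ for every instance and every arm $i$ that is optimal in it.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Logarithms are natural, and $1/0=\infty$. For a distribution $p$ on arms, $\mu(p)=\sum_ap_a\mu_a$.

We use two standard facts. *Hoeffding's lemma* says that $\mathbb Ee^{\sigma(Y-\mathbb EY)}\le e^{\sigma^2/8}$ for $Y\in[0,1]$ and real $\sigma$. *Ville's inequality* says that a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$.

### 2.3 Sampling Plans

Given $b$, label the arms so that $b_1\le\dots\le b_K$, and let $\beta_i=\max\{b_i,b_2\}$. Thus $\beta$ can differ from $b$ only at arm 1.

**Definition 1.** A *plan* for $b$ consists of integers $\Lambda_i\ge1$ and numbers $x_{ij\ell}\ge0$, for $j\in\mathcal A_i$ and $1\le\ell\le\Lambda_i$, such that

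$$
\begin{aligned}
&\text{(P1)}&&\sum_{j\in\mathcal A_i}\theta_jx_{ij\ell}=\beta_i^{-2}&&\text{for all }i,\ell,\\
&\text{(P2)}&&\sum_{\ell}\max_{j\in\mathcal A_i}x_{ij\ell}\le1&&\text{for all }i,\\
&\text{(P3)}&&\sum_{i\in\mathcal K_j}\sum_\ell e^{-\ell}x_{ij\ell}\le1&&\text{for all }j,\\
&\text{(P4)}&&\sum_i\beta_ie^{-\Lambda_i}\le b_1,\\
&\text{(P5)}&&\sum_{i\ge2}1/b_i\le\Theta b_1 .
\end{aligned}
$$

Its *depth* is $\Lambda=\max_i\Lambda_i$.

Informally, arm $i$ is tested in $\Lambda_i$ levels of $T/\beta_i^2$ observations each, and agent $j$ spends a fraction $x_{ij\ell}$ of the horizon on level $\ell$. By (P2), the levels of one arm fit one after another. A poor arm reaches level $\ell$ with exponentially small probability, so (P3) bounds the expected load of each agent. Condition (P4) limits the cost of accepting a poor arm, and (P5) limits the cost of testing.

## 3 The `AAE-TRACE` Algorithm

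The input is a vector $b$ and a plan for it. All agents maintain the same three objects:

- a *candidate set*, initially all arms;
- a *threshold* $v$, initially $0$;
- a *mixture* $p$, initially the point mass on arm 1.

The threshold serves as a lower confidence bound for $\mu(p)$.

### 3.1 Blocks and Phases

Time is cut into *blocks* of $2W$ rounds. The first $c_j=\lfloor W\theta_j\rfloor$ pulls of agent $j$ in a block are called *slots*. They lie in the first half of the block, so their observations reach everyone before the next block. We order all slots by time, breaking ties by agent.

Only slots are used for testing. Every pull not assigned to a test *exploits*: it takes the arm with $p_a>1/2$ if there is one, and otherwise draws an arm from $p$. Rewards of exploiting pulls are ignored.

The phases are indexed downwards, $r=r_0,r_0-1,\dots,0$. Phase $r$ uses

$$\varepsilon=\frac{(4/3)^r}{\sqrt T},\qquad L=12(r+1),\qquad Q=\Big\lceil\frac{4L}{W\varepsilon^2}\Big\rceil,$$

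$$g_1=b_2\varepsilon,\qquad g_a=4b_a\varepsilon\ \ (a\ge2),\qquad m_a=\lceil L/g_a^2\rceil .$$

We add a subscript $r$ when the phase matters. The first index $r_0$ is the least $r\ge0$ with $g_{1,r}\ge1/4$. An arm is *tested* in a phase if it is a candidate at its start and $g_a\le1/3$.

A phase has a screening stage and a race, lasting $27Q+\Lambda$ blocks together. Phase $0$ alone is longer than $T$ rounds, so the phases cover the horizon.

### 3.2 Screening

During $4Q$ blocks, each tested arm $a$ is observed $n_a$ times, where $n_1=\Lambda_1m_1$ and $n_a=m_a$ for $a\ge2$. Lemma 1 shows that the slots suffice. An arm whose screening average is below $v-g_a$ leaves the candidate set permanently.

We list the observations of arm $a$ in the current phase in slot order. The arm *dies* for this phase at the first count $n\ge n_a$ at which the average of its first $n$ observations is below $v+2g_a$. Until then it is *alive*. Let $X_a$ be the count at which it dies, or its total count in the phase if it does not die.

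### 3.3 The Race

The race lasts $23Q+\Lambda$ blocks. Each tested arm $a\ge2$ independently draws a set $P_a$ of slots, called its *route*. Put $d_{a\ell}=\max_jx_{aj\ell}$.

1. Skip a number of blocks drawn uniformly from $\{0,\dots,22Q-1\}$.
2. Lay down consecutive segments of $\lceil Qd_{a\ell}\rceil$ blocks, for $\ell=1,\dots,\Lambda_a$.
3. From segment $\ell$ choose exactly $m_a$ slots of agents in $\mathcal A_a$, so that each slot of agent $j$ is chosen with probability
$$\frac{m_a\beta_a^2\theta_jx_{aj\ell}}{c_j\lceil Qd_{a\ell}\rceil}.\tag{2}$$

Set $P_1=\emptyset$, and write $P^{<u}$ for the slots of $P$ that precede $u$.

Arm $a$ *requests* a slot of $P_a$ if it is alive at the start of that slot's block. A requested slot is *won* by the requesting arm with the largest index, which is pulled and observed there.

### 3.4 The Trace

If no tested arm is alive after the race, then $v$ and $p$ are unchanged. Otherwise the *root* $i$ is the alive tested arm with the largest index. The root may have survived only because other arms took its slots, so we collect a random set of arms responsible for this.

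Let $h=g_1^2$, $k_a=\lceil g_a^2/h\rceil$ and $\lambda_a=hk_a$. Then $k_a$ is nondecreasing in $a$, and $g_a^2\le\lambda_a\le2g_a^2$. For a set $P$ of slots, let $[P]_a=P\times\{1,\dots,k_a\}$. Its elements are called *cells*.

1. Start with $S=\{i\}$ and $U=[P_i]_i$.
2. A *query* is a pair consisting of a cell $(u,y)\in U$ and a tested arm $a>i$ outside $S$. While there is an unasked query, ask one whose slot $u$ is earliest, breaking ties by a fixed rule.
3. To ask a query, check whether $a$ requested $u$ and $y\le k_a$. If both hold, toss a coin with heads probability $1-e^{-h}$. On heads, add $a$ to $S$ and add $[P_a^{<u}]_a$ to $U$.
4. When no unasked query remains, set $v\leftarrow v+g_i$, and let $p$ be the distribution on $S$ with $p_a\propto g_aX_a$.

The trace requires no pulls. Every agent computes it from the shared observations and seed.

## 4 Theoretical Results

### 4.1 Regret Bounds

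Let $\bar\Lambda(b)=\lceil\log(2Kb_K/b_1)\rceil$.

**Theorem 1 (Regret Lower Bound for `FC-CMA2B`).** *There are universal constants $c\in(0,1)$ and $C$ with the following property. Suppose that $b_K\le c\sqrt T$ and $T\ge W\bar\Lambda(b)$. If $b$ is achievable, even on Bernoulli instances alone, then $Cb$ has a plan of depth at most $\bar\Lambda(b)$.*

For the upper bound, define

$$\psi(z,\delta)=\min\Big\{\frac{\sqrt T}{z},\ \frac{\log(e+T\delta^2/z^2)}{\delta}\Big\}.$$

**Theorem 2 (Expected Regret of `AAE-TRACE`).** *Given a plan for $b$ of depth $\Lambda$, `AAE-TRACE` satisfies, for every $T$, every instance and every optimal arm $i^*$,*

$$\mathbb E[R_T]\lesssim\Theta b_{i^*}^2\,\psi(b_{i^*},\Delta)+\sum_{i\ge2:\,\Delta_i>0}\psi(b_i,\Delta_i)+\Theta W\Lambda\log\frac{eb_{i^*}}{b_1}.$$

*By (P5), the first two terms sum to at most $2\Theta b_{i^*}\sqrt T$.*

**Corollary 1 (Pareto Regret Frontier).** *Suppose that $W\bar\Lambda(b)\le b_1\sqrt T$ and $b_K\le c\sqrt T$. For a universal constant $C$:*

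- *if $b$ has a plan of depth at most $\bar\Lambda(b)$, then $Cb$ is achievable;*
- *if $b$ is achievable, then $Cb$ has such a plan.*

For a fixed system and a fixed $b$, both hypotheses hold for all large $T$.

For the minimax regret, label the arms so that $\Theta_1\le\dots\le\Theta_K$ and give arm $i$ the levels $1\le\ell\le l_i:=\lceil2\log(i+1)\rceil$. Let $\gamma$ be the least $\tau$ for which some $x\ge0$ satisfies

$$\sum_{j\in\mathcal A_i}\theta_jx_{ij\ell}=1\ \ \forall i,\ell,\qquad\sum_\ell\max_jx_{ij\ell}\le\tau\ \ \forall i,\qquad\sum_{i\in\mathcal K_j}\sum_\ell e^{-\ell}x_{ij\ell}\le\tau\ \ \forall j.\tag{3}$$

This is a linear program of size $O(MK\log K)$.

**Corollary 2 (Minimax Regret).** *For every system and every $T\ge W\lceil\log 2K\rceil$, the minimax expected regret $R_T^\star$ satisfies*

$$\Theta\min\{T,\sqrt{\gamma T}\}\ \lesssim\ R_T^\star\ \lesssim\ \Theta\min\{T,\sqrt{\gamma T}\}+\Theta W\log K .$$

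A simple plan gives a closed-form bound in terms of the optimal arm's rate.

**Corollary 3 (An Explicit Bound).** *Let $\kappa=\max_j|\mathcal K_j|$, $\rho_i=\max_k\Theta_k/\Theta_i$ and*

$$H=K+\frac{\Theta}{\Theta_{i^*}}\big(\kappa+\log(K\rho_{i^*})\big).$$

*With a plan that depends only on the system, `AAE-TRACE` satisfies*

$$\mathbb E[R_T]\lesssim\min\Big\{\sqrt{H\Theta T},\ \frac{H\log(e+\Theta T)}{\Delta}\Big\}+\Theta W\log^2\big(K\max_i\rho_i\big).$$

### 4.2 Discussion

**Comparison with `AAE-LCB`.** Suppose all suboptimal gaps equal $\Delta$ and all local sets have size $\kappa\ge2$. The coefficient of $\log T$ in (1) then has order $K\kappa\Theta/(\Theta_{i^*}\Delta)$. Apart from the usual term $K/\Delta$, Corollary 3 replaces the factor $K\kappa$ by $\kappa+\log(K\rho_{i^*})$.

The argument in [1, Appendix E.1] charges the external pulls of arm $i$ at rate $\Theta_i$, although agents outside $\mathcal A_i$ make them. Charging them at those agents' rate turns $\Theta_i$ into $\Theta$ in (1). Our comparisons use the smaller, stated form.

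**Values of $\gamma$.** Multiply the last constraint of (3) by $\theta_j$, sum over $j$, and keep only $\ell=1$. This gives

$$\gamma\ge K/(e\Theta).\tag{4}$$

If every agent observes every arm, the choice $x\equiv1/\Theta$ shows that $\gamma\asymp K/\Theta$, and we recover the centralized rate $\sqrt{K\Theta T}$. If every agent observes one arm, the choice $x_{ij\ell}=1/\Theta_i$ is optimal and $\gamma=\max_il_i/\Theta_i$.

**The benefit of shared agents.** Give each arm one private agent and add $n$ agents that observe all arms, where $1\le n\le K$ and all rates are $1$. Then $\gamma\asymp\log(eK/n)$, so for large $T$ the minimax regret has order $K\sqrt{T\log(eK/n)}$.

For the upper bound, serve the first $\lceil\log(K/n)\rceil$ levels privately and split the others evenly among the shared agents. For the lower bound, let $l=\lceil\gamma\rceil+1$. Either $l>l_{\lceil K/2\rceil}$, or at least $K/2$ arms have $l$ or more levels. In the second case a private agent supplies at most $\gamma$ of its arm's first $l$ units, so $Ke^{-l}/2\le n\gamma$. Together with (4), either case gives the claim.

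## 5 Proofs

### 5.1 A Proof for Theorem 1

We extract a plan from the behavior of an algorithm that achieves $b$. Let $C_0=3000$, $c=1/(5C_0)$ and $\epsilon_i=C_0\beta_i/\sqrt T\le1/5$. Let $N$ be the total number of pulls and $T_i$ the number of pulls of arm $i$. Since $T\ge W$, we have $N\ge\Theta T/2$.

**Step 1: the instances.** Under $\mathbb P_0$, arm 1 has mean $1/2$ and each arm $i\ge2$ has mean $1/2-\epsilon_i$. For $i\ge2$, the instance $\mathbb P_i$ raises arm $i$ to $1/2+\epsilon_i$. The instance $\mathbb P_1$ lowers arm 1 to $1/2-2\epsilon_1$, which makes arm 2 optimal. Define

$$E_1=\{T_1\le N/2\},\qquad E_i=\{T_i>N/2\}\ \ (i\ge2),\qquad\pi_i=\mathbb P_0(E_i).$$

Under $\mathbb P_i$ the expected regret is at most $\Theta\beta_i\sqrt T$. On $E_i^c$ the regret is at least $\epsilon_iN/2\ge C_0\Theta\beta_i\sqrt T/4$. Hence $\mathbb P_i(E_i)\ge1-4/C_0$. Also $\pi_i>0$, because the laws of the history are equivalent.

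Under $\mathbb P_0$ the regret on $E_i$ is at least $\epsilon_iN/2$, and $E_2,\dots,E_K$ are disjoint. Treating $E_1$ separately, we get

$$\sum_i\beta_i\pi_i\le8b_1/C_0.\tag{5}$$

Set $\Lambda_i=\min\{\lfloor\log(1/(64\pi_i))\rfloor,\bar\Lambda(b)\}$. By (5), $\Lambda_i\ge1$ and

$$\sum_i\beta_ie^{-\Lambda_i}\le64e\cdot\frac{8b_1}{C_0}+\frac{b_1}2\le b_1 .$$

This is (P4), which is unchanged when $b$ is rescaled.

**Step 2: change of measure.** Let $m_i=\lfloor1/(20\epsilon_i^2)\rfloor\ge1/(40\epsilon_i^2)$. Generate the observations of arm $i$ from an i.i.d. sequence, and let $Z_n$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ for its first $n$ terms.

The two means differ by $2\epsilon_i$, and the variance under $\mathbb P_0$ is at least $0.21$. Therefore $\mathbb E_iZ_1\le1+20\epsilon_i^2\le e^{1/m_i}$. By Ville's inequality, the event

$$G_i=\{Z_n\le8e^{n/m_i}\text{ for all }n\}$$

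has $\mathbb P_i(G_i)\ge7/8$.

Let $F$ be an event determined by the history up to a fixed pull, on which arm $i$ has been observed at most $\ell m_i$ times by then. The likelihood ratio of that history is at most $8e^\ell$ on $F\cap G_i$, so

$$\mathbb P_i(F\cap G_i)\le8e^\ell\,\mathbb P_0(F).\tag{6}$$

Let $F_i$ be the event that $G_i$ holds and arm $i$ is observed at least $\Lambda_im_i$ times by round $T$. By (6), $\mathbb P_i(E_i\cap G_i\setminus F_i)\le8e^{\Lambda_i}\pi_i\le1/8$. Hence $\mathbb P_i(F_i)\ge1-4/C_0-1/4\ge1/2$.

**Step 3: the plan.** Among the observations of arm $i$ numbered $(\ell-1)m_i+1,\dots,\ell m_i$, let $n_{ij\ell}$ count those made by agent $j$. For $\ell\le\Lambda_i$ define

$$y_{ij\ell}=\frac{\mathbb E_i[n_{ij\ell}\mid F_i]}{\theta_jT}.$$

Then

$$\sum_j\theta_jy_{ij\ell}=\frac{m_i}T\ge\frac1{40C_0^2\beta_i^2}.\tag{7}$$

On $F_i$, let $t_\ell$ be the round of observation number $\ell m_i$, and put $t_0=0$. For every $j$,

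$$n_{ij\ell}\le\theta_j(t_\ell-t_{\ell-1})+1\le\theta_j(t_\ell-t_{\ell-1}+W).$$

Taking conditional expectations and summing over $\ell$ gives

$$\sum_\ell\max_jy_{ij\ell}\le1+W\bar\Lambda(b)/T\le2.\tag{8}$$

For each pull of agent $j$, apply (6) to the event that this pull is counted in $n_{ij\ell}$. Summing over the pulls yields

$$e^{-\ell}\theta_jT\,y_{ij\ell}\le16\,\mathbb E_0[n_{ij\ell}].\tag{9}$$

Agent $j$ makes at most $\theta_jT$ pulls, so $\sum_{i,\ell}e^{-\ell}y_{ij\ell}\le16$.

Let $C^2=640C_0^2$. By (7)–(9), the numbers $y_{ij\ell}/16$ satisfy (P2), (P3) and $\sum_j\theta_jy_{ij\ell}/16\ge(C\beta_i)^{-2}$. Decreasing them until equality holds gives (P1) for $Cb$.

Finally, summing (9) over $j$ at $\ell=1$ gives $m_i\le16e\,\mathbb E_0[T_i]$. Thus

$$\sum_{i\ge2}\frac{\sqrt T}{40C_0b_i}\le\sum_{i\ge2}\epsilon_im_i\le16e\,\mathbb E_0[R_T]\le16e\,\Theta b_1\sqrt T .$$

Since $640eC_0\le C^2$, this implies (P5) for $Cb$. ∎

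### 5.2 Analysis of One Phase

In this subsection we fix a phase and condition on everything before it. The symbol $v$ denotes the threshold at its start, and $m_a$ is as in Section 3.

**Lemma 1.** *The screening stage and the routes can be constructed as described. For every slot $u$ of the race,*

$$\sum_{a\text{ tested}}\mathbb E\Big[\mathbf 1\{u\in P_a\}\,e^{-\lambda_a|P_a^{<u}|/2}\Big]\le\frac18 .$$

*Proof.* A tested arm has $m_a\le2L/g_a^2$ and $g_a\ge\beta_a\varepsilon$. So $m_a\beta_a^2\le2L/\varepsilon^2\le QW/2$. As $c_j\ge W\theta_j/2$,

$$m_a\beta_a^2\theta_j\le Qc_j.\tag{10}$$

For screening, let agent $j$ fractionally supply $m_a\beta_a^2\theta_jx_{aj1}$ observations of each tested arm $a\ge2$. If arm 1 is tested, let it also supply $\sum_\ell m_1\beta_1^2\theta_jx_{1j\ell}$ observations of that arm. By (P1), arm $a$ receives $n_a$ in total. By (10), (P3) and (P2), agent $j$ supplies at most $(e+1)Qc_j\le4Qc_j$. The demands $n_a$ and capacities $4Qc_j$ are integers, so integrality of maximum flows gives an integral assignment.

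By (P2), the segments of a route occupy at most $Q+\Lambda$ blocks, so they fit in the race. The probabilities (2) are at most $1$ by (10), and they sum to $m_a$ over a segment by (P1). To realize them, place intervals of these lengths side by side in $[0,m_a)$ and choose those that meet a uniformly shifted copy of $\mathbb Z$.

Let $u$ belong to agent $j$. Its block lies in segment $\ell$ of arm $a$ with probability at most $\lceil Qd_{a\ell}\rceil/(22Q)$. By (2) and (10), $u$ is therefore chosen in that segment with probability at most $x_{aj\ell}/22$. In that event $\lambda_a|P_a^{<u}|/2\ge(\ell-1)L/2\ge\ell-1$. By (P3), the sum in the lemma is at most $e/22<1/8$. ∎

For a tested arm $a$, define

$$z_a=4g_aX_a(v+g_a-\mu_a),\qquad Y_a=\mathbf 1\{a\text{ is alive after screening}\}\,e^{\lambda_aX_a+z_a}.$$

**Lemma 2.** *For every fixed set $S$ of tested arms, $\mathbb E[\prod_{a\in S}Y_a\mid\text{all routes}]\le4^{|S|}$.*

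*Proof.* Let $\Sigma_a$ be the sum of the first $X_a$ observations of $a$. Given the routes, reveal the observations in slot order. Earlier observations determine the arm pulled in a slot, and also whether its observation is among the first $X_a$. Applying Hoeffding's lemma slot by slot gives

$$\mathbb E\Big[\prod_{a\in S}\exp\big(4g_a(\Sigma_a-X_a\mu_a)-2g_a^2X_a\big)\ \Big|\ \text{all routes}\Big]\le1 .$$

Suppose $a$ is alive after screening. Then $v+2g_a\le1$, and the arm is alive at count $X_a$ or at count $X_a-1\ge n_a$. In both cases $\Sigma_a\ge X_a(v+2g_a)-1$. Its exponent above is then at least

$$2g_a^2X_a+z_a-4g_a\ge\lambda_aX_a+z_a-4/3 .$$

The lemma follows because $e^{4/3}<4$. ∎

The next lemma is the central step. If the phase has root $i$ and produces the mixture $p$, let $\xi=(v+g_i-\mu(p))_+$. This is the amount by which the new threshold exceeds the mean of the new mixture. If there is no root, let $\xi=0$.

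**Lemma 3.** *For every instance, $\mathbb E[\xi^3]\le(b_1\varepsilon)^3e^{-L/4}$.*

*Proof.* Let $Z=\sum_{a\in S}z_a$, where $S$ is the output of the trace. We first prove that for every tested arm $i$,

$$\mathbb E\big[\mathbf 1\{\text{root}=i\}\,e^Z\big]\le4e^{-L\Lambda_i/2}.\tag{11}$$

For $i=1$ we have $S=\{1\}$ and $\lambda_1X_1\ge L\Lambda_1$, so Lemma 2 gives (11). Now fix $i\ge2$.

The *transcript* of a trace consists of $P_i$ and the list of answers to the queries. The answer is $(\text{yes},P_a)$ if arm $a$ is added, and "no" otherwise. Each initial part of a transcript determines the current $S$ and $U$, and hence the next query. For $a\in S\setminus\{i\}$, let $u_a$ be the slot of the query that added $a$.

**Step 1: counting tails.** Fix routes and rewards for which the root is $i$, and consider a transcript that can occur. We identify two disjoint groups of coins that showed tails. Note that an arm which requests a slot has requested all earlier slots of its route, and that the root has requested its whole route.

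First, consider the moment when $a\ne i$ is added. Let $o_a$ be the number of cells of $[P_a^{<u_a}]_a$ already in $U$. Earlier slots are queried first, so each of these cells has been queried with $a$. Each such query caused a toss, which showed tails. This gives $\sum_ao_a$ tails, all involving arms of $S$. Moreover, the final set $U$ satisfies

$$|U|+\sum_{a\in S\setminus\{i\}}o_a=k_i|P_i|+\sum_{a\in S\setminus\{i\}}k_a|P_a^{<u_a}|.$$

Second, take a cell $(u,y)$ of the final $U$. Some arm $a'\in S$ with $y\le k_{a'}$ requested $u$. Hence $u$ was won by an arm $a\ge a'\ge i$, and $y\le k_a$. If $a\notin S$, the query $((u,y),a)$ was asked, caused a toss and showed tails.

An arm $a\in S$ wins at most $m_a$ slots in any block, including the block in which it dies. It therefore has at most $X_a+m_a$ observations, of which $m_a$ come from screening. So it wins at most $X_a$ race slots, and these carry at most $k_aX_a$ cells of $U$. This leaves at least $|U|-\sum_{a\in S}k_aX_a$ tails, all involving arms outside $S$.

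There are $|S|-1$ heads, each of probability at most $h$, and each tail has probability $e^{-h}$. Given the routes and rewards, the transcript thus has probability at most

$$e^{-\lambda_i|P_i|}\prod_{a\in S\setminus\{i\}}\Big(h\,e^{-\lambda_a|P_a^{<u_a}|}\Big)\prod_{a\in S}e^{\lambda_aX_a}.\tag{12}$$

**Step 2: averaging over routes and rewards.** A fixed transcript can occur only if the arms of its set $S$ have the listed routes and are alive after screening. Give the answer "no" weight $1$. For $P\ni u$, give the answer $(\text{yes},P)$ to the query $((u,y),a)$ the weight

$$4h\,\Pr(P_a=P)\,e^{-\lambda_a|P^{<u}|}.$$

Multiply (12) by $e^Z$, and use Lemma 2 and the independence of the routes. A transcript that starts with route $P$ then contributes to the left side of (11) at most $4\Pr(P_i=P)e^{-\lambda_i|P|}$ times the product of the weights of its answers.

**Step 3: summing over transcripts.** Assign to the query $((u,y),a)$ the value

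$$w(u,a)=4h\,\mathbb E\Big[\mathbf 1\{u\in P_a\}e^{-\lambda_a|P_a^{<u}|/2}\Big].$$

By Lemma 1, the queries of any one cell have total value at most $h/2$.

For a partial transcript, let $\Phi$ be the total value of its unasked queries. We claim that the total weight of all its continuations is at most $e^\Phi$. The tree of answer sequences is finite, so we use induction from its leaves, where the claim is trivial.

Suppose the next query is $((u,y),a)$, with value $w$. After "no", the total value is $\Phi-w$. The answer $(\text{yes},P)$ adds at most $k_a|P^{<u}|$ cells, so afterwards the total value is at most $\Phi-w+\lambda_a|P^{<u}|/2$. By induction, the total weight is at most

$$e^{\Phi-w}\Big(1+\sum_{P\ni u}4h\Pr(P_a=P)e^{-\lambda_a|P^{<u}|/2}\Big)=e^{\Phi-w}(1+w)\le e^\Phi .$$

Initially $\Phi\le\lambda_i|P_i|/2$. Since $\lambda_i|P_i|=\lambda_im_i\Lambda_i\ge L\Lambda_i$, inequality (11) follows.

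**Step 4: bounding $\xi$.** Suppose the root is $i$ and $\xi>0$. Every $a\in S$ has $g_a\ge g_i$, and $X_i\ge m_i$. Hence

$$Z\ge4\Big(\sum_{a\in S}g_aX_a\Big)\xi\ge\frac{4L\xi}{g_i}\ge\frac{12\,\xi}{\beta_i\varepsilon}.$$

Using $Z^3\le6e^Z$, then (11), then $L\Lambda_i/2\ge3\Lambda_i+L/4$, we get

$$\mathbb E[\xi^3]\le\frac{24}{12^3}\sum_i(\beta_i\varepsilon)^3e^{-L\Lambda_i/2}\le\varepsilon^3e^{-L/4}\Big(\sum_i\beta_ie^{-\Lambda_i}\Big)^3 .$$

Condition (P4) finishes the proof. ∎

### 5.3 A Proof for Theorem 2

We let the algorithm complete all phases, even beyond round $T$, which can only increase the regret. Let $v_r$ and $p_r$ be the threshold and mixture at the start of phase $r$, and write $b_*=b_{i^*}$.

**Lemma 4.** *There are random variables $V_r\ge0$ with $\mathbb E[V_r^3]\lesssim(b_*\varepsilon_r)^3$ such that*

$$\mu^*-\mu(p_r)\le V_r,\qquad\mu^*\le v_s+g_{2,s}+V_r\quad\text{for }s\in\{r,r+1\},\ s\le r_0 .$$

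*Proof.* Generate the test observations from an independent i.i.d. sequence for each arm and phase. Call phase $s$ *bad* if, for some $n\ge n_{i^*,s}$, the first $n$ terms for arm $i^*$ average less than $\mu^*-g_{i^*,s}$. Apply Hoeffding's lemma with $\sigma=-4g_{i^*,s}$ and then Ville's inequality. They show that phase $s$ is bad with probability at most $e^{-2L_s}$, and at most $e^{-2L_s\Lambda_1}$ if $i^*=1$.

Let $B$ be the largest value of $4g_{i^*,s}$ over bad phases, or $0$ if there is none. We claim that

$$\mu^*-v_r\le\max\{4g_{i^*,r},B\}\quad\text{for all }r.\tag{13}$$

The threshold never decreases, so it is enough to prove $\mu^*-v_r\le4g_{i^*,r}$ up to the start of the first bad phase. This holds at $r_0$ because $4g_{i^*,r_0}\ge1$. Suppose it holds at $r$, and that neither phase $r$ nor an earlier phase is bad.

If $\mu^*-v_r\le3g_{i^*,r}=4g_{i^*,r-1}$, the induction continues. Otherwise $g_{i^*,r}<1/3$. Arm $i^*$ is still a candidate, since removal in a phase $s$ that is not bad would imply $\mu^*<v_s\le v_r$. It is therefore tested, and it stays alive because $\mu^*-g_{i^*,r}>v_r+2g_{i^*,r}$. So there is a root $i\ge i^*$, and the threshold rises by at least $g_{i^*,r}$. This proves (13).

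Next we bound moments. For $i^*=1$, condition (P4) gives $b_2^3e^{-2L_s\Lambda_1}\le b_1^3e^{-L_s}$. So for every $i^*$,

$$\mathbb E[B^3]\lesssim\sum_{s\ge0}(b_*\varepsilon_s)^3e^{-L_s}\lesssim(b_*\varepsilon_0)^3 .$$

Let $\Xi=\max_s\xi_s$. Lemma 3 and $(4/3)^3<e^3$ give $\mathbb E[\Xi^3]\lesssim(b_1\varepsilon_0)^3$. Define

$$V_r=B+\Xi+16b_*\varepsilon_{r+1}.$$

We always have $\mu(p_r)\ge v_r-\Xi$. If $i^*\ge2$, both inequalities of the lemma now follow from (13).

If $i^*=1$, then $4g_{1,s}=g_{2,s}$, so (13) gives $\mu^*\le v_s+g_{2,s}+B$ for all $s$. The mixture $p_r$ is either the point mass on arm 1 or was produced in some phase $s$ by a root $i\ge2$. In the latter case $\mu(p_r)\ge v_s+g_{2,s}-\Xi\ge\mu^*-B-\Xi$. ∎

A block contains at most $3W\Theta$ pulls. So phase $r$ contains

$$N_r\lesssim\Theta\big(L_r/\varepsilon_r^2+W\Lambda\big)$$

pulls. Lemma 4 gives

$$\mathbb E\big[\min\{1,V_r\}\mathbf 1\{4V_r\ge\Delta\}\big]\lesssim\phi_r:=\min\Big\{1,\ b_*\varepsilon_r,\ \frac{(b_*\varepsilon_r)^3}{\Delta^2}\Big\}.\tag{14}$$

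We also write

$$f_r(z,\delta)=L_r\min\Big\{\frac1{z\varepsilon_r},\ \frac{z\varepsilon_r}{\delta^2}\Big\}.$$

We divide the pulls of phase $r$ into three cases.

**Case I: exploiting pulls.** Let $G=\mu^*-\mu(p_r)\le\min\{1,V_r\}$. An arm with mass above $1/2$ has gap at most $2G$, and a draw from $p_r$ has expected gap $G$. If $G<\Delta/2$, then $i^*$ has mass above $1/2$ and the regret is zero. By (14), these pulls cost $O(N_r\phi_r)$ in expectation.

**Case II: tests of arms with $0<\Delta_a\le4V_r$.** Such arms exist only when $4V_r\ge\Delta$, and each pull costs at most $\min\{1,4V_r\}$. The expected cost is again $O(N_r\phi_r)$.

**Case III: tests of an arm with $\Delta_a>4V_r$.** Define

$$\mathcal D_s=\{\mu^*\le v_s+g_{2,s}+\Delta_a/4\}.$$

This event is determined at the start of phase $s$. In the present case Lemma 4 shows that $\mathcal D_r$ holds, and so does $\mathcal D_{r+1}$ if $r<r_0$. Let $\mathcal D$ be the event that these hold and $a$ is tested in phase $r$. We claim that

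$$\Pr(\mathcal D)\lesssim\min\{1,(g_{a,r}/\Delta_a)^3\}.\tag{15}$$

This is trivial unless $\Delta_a\ge20g_{a,r+1}$. Under that inequality $g_{a,r+1}\le1/20$, so $r<r_0$, and on $\mathcal D$ the arm was tested in phase $r+1$ without being removed. Since $g_2\le4g_a$, on $\mathcal D_{r+1}$ we have

$$v_{r+1}-g_{a,r+1}\ge\mu^*-5g_{a,r+1}-\Delta_a/4\ge\mu_a+\Delta_a/2 .$$

By Hoeffding's inequality, the arm escapes removal with conditional probability at most $e^{-m_{a,r+1}\Delta_a^2/2}\le e^{-\Delta_a^2/g_{a,r+1}^2}$. This proves (15).

Suppose $a\ge2$. On $\mathcal D_r$ we have $\mu_a\le v_r+g_{a,r}$. Hence $\Pr(X_a>n\mid\mathcal D)\le e^{-2ng_{a,r}^2}$ for $n\ge m_a$. The arm receives at most $X_a+m_a$ test pulls, and the conditional mean of this number is $O(L_r/g_{a,r}^2)$. By (15), its expected cost is at most a constant times

$$\frac{L_r\Delta_a}{g_{a,r}^2}\min\Big\{1,\Big(\frac{g_{a,r}}{\Delta_a}\Big)^3\Big\}\lesssim f_r(b_a,\Delta_a).$$

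Suppose $a=1$. Then $i^*\ge2$, so $b_2\le b_*$. The arm receives $\Lambda_1m_1$ test pulls, and (P1) and (P2) imply $\Lambda_1\le\Theta_1b_2^2$. By (15), its expected cost is at most a constant times

$$\Theta b_2^2f_r(b_2,\Delta_1)\le\Theta b_*^2f_r(b_*,\Delta).$$

**Summing over phases.** We have

$$N_r\phi_r\lesssim\Theta b_*^2f_r(b_*,\Delta)+\Theta W\Lambda\min\{1,b_*\varepsilon_r\}.$$

It remains to evaluate two sums.

First, $\sum_{r\ge0}f_r(z,\delta)\lesssim\psi(z,\delta)$. Indeed, $\sum_rL_r/(z\varepsilon_r)\lesssim\sqrt T/z$. For $\delta>0$, let $r'$ be the least $r\ge0$ with $z\varepsilon_r\ge\delta$. Then $f_r(z,\delta)\lesssim(r+1)(3/4)^{|r-r'|}/\delta$. These terms sum to $O((r'+1)/\delta)$, and $r'+1\lesssim\log(e+T\delta^2/z^2)$.

Second, $b_1\varepsilon_r<1/4$ for all $r<r_0$. So only $O(\log(eb_*/b_1))$ phases have $b_*\varepsilon_r>1$, and the other phases form a geometric series. Hence

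$$\sum_{r\le r_0}\min\{1,b_*\varepsilon_r\}\lesssim\log(eb_*/b_1).$$

Adding the three cases over all phases gives Theorem 2. ∎

### 5.4 Proofs for the Corollaries

**Corollary 1.** Since $\log(ez)\le z$, the last term of Theorem 2 is at most $\Theta b_{i^*}\sqrt T$. This gives the first statement. The hypotheses imply $W\bar\Lambda(b)\le cT\le T$, so Theorem 1 gives the second. ∎

**Corollary 2.** For the upper bound, take $b_i^2=e\gamma$ for all $i$ and divide an optimal solution of (3) by $e\gamma$. This gives (P1)–(P3) with $\Lambda_i=l_i$. Condition (P4) holds because $\sum_i(i+1)^{-2}<1$, and (P5) follows from (4). Now apply Theorem 2 and the trivial bound $R_T\le\Theta T$.

For the lower bound, let an algorithm have worst-case regret $\Theta z\sqrt T$. If $z>c\sqrt T$, we are done. Otherwise Theorem 1 gives a plan for the constant vector $Cz$. Multiply its variables by $\tau=(Cz)^2$. They then satisfy the constraints of (3), but with $\Lambda_i$ levels for arm $i$, where $\sum_ie^{-\Lambda_i}\le1$.

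The first two constraints imply $1\le\Lambda_i\le\Theta_i\tau$. As the rates are sorted, $ie^{-\Theta_i\tau}\le\sum_{k\le i}e^{-\Lambda_k}\le1$. Consequently

$$l_i\le2\log i+2\log2+1\le5\Theta_i\tau .$$

Discard the levels above $l_i$ and fill any missing level with $x_{ij\ell}=1/\Theta_i\le\tau$. This adds at most $5\tau$ to the second constraint of (3). It adds at most $\tau\sum_i\sum_{\ell>\Lambda_i}e^{-\ell}\le\tau$ to the third. So $\gamma\le6(Cz)^2$. ∎

**Corollary 3.** Label the arms by decreasing $\Theta_i$, and set

$$q_i=\lceil2\log(K\rho_i)\rceil,\qquad b_i^2=\frac K\Theta+\frac{\kappa+q_i}{\Theta_i},\qquad\Lambda_i=q_{\max\{i,2\}},\qquad x_{ij\ell}=\frac1{\Theta_i\beta_i^2}.$$

The vector $b$ is nondecreasing, and (P1) holds. Since $x_{ij\ell}\le1/(\kappa+\Lambda_i)$, so do (P2) and (P3). With $k=\max\{i,2\}$,

$$\frac{\beta_i}{b_1}e^{-\Lambda_i}\le\sqrt{\rho_kq_k}\,e^{-q_k}\le\sqrt{\rho_k}\,e^{-q_k/2}\le\frac1K,$$

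which gives (P4). Condition (P5) follows from $b_1^2\ge K/\Theta$.

Finally, $K\le\Theta b_{i^*}^2\asymp H$, and every logarithm in $\psi$ is at most $\log(e+\Theta T)$. Theorem 2 gives the stated bound. ∎

## 6 Conclusion

Up to universal constants, the worst-case regret in `FC-CMA2B` is determined by a scheduling problem. Each arm needs a sequential test that fits in the horizon, and no agent may be overloaded in expectation.

Some questions remain. We do not claim that the gap-dependent bound is optimal on every instance, or that the additive term involving $W$ is tight. `AAE-TRACE` also uses the horizon, the description of the system and shared randomness, none of which `AAE-LCB` needs. It would be interesting to reach the same frontier without them, or under adversarial rewards.
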